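# Acceleration for Low-Rank Coupling Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex–concave problems with payoff $\Phi(x,y)=f(x)+\langle a(x),b(y)\rangle-g(y)$ on compact convex sets. Both players may be high-dimensional, and they interact through $J$ nonlinear features. We assume that feature values are observed, and that we know convex sets containing the feature ranges on which each player's objective stays convex and smooth. Let $\Xi=L_xD_x^2+L_yD_y^2$ collect the smoothness constants and radii.

With one Jacobian of the features per iteration, we reach duality gap $2\Xi/T^2$, whatever the rank and the strength of the coupling. A lazy variant reaches gap $\epsilon$ with $\mathcal O(\sqrt{\Xi/\epsilon})+\widetilde{\mathcal O}(J^3)$ vector–Jacobian products.

Deterministic methods that see derivatives only through $\nabla\Phi$ are provably slower. When the two players have equal constants and the dimension is large, their optimal gap after $T\ge10J$ rounds is of order $J\Xi/T^2$, up to a factor $\log J$. The upper bound uses $2J+2$ gradients per round, and the lower bound allows any number. All our bounds count oracle calls.

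## 1 Introduction

This paper concerns the saddle-point problem
$$
\min_{x\in X}\max_{y\in Y}\Phi(x,y),\qquad \Phi(x,y):=f(x)+\langle a(x),b(y)\rangle-g(y).\tag{1}
$$
The sets $X\subset\mathbb R^{d_x}$ and $Y\subset\mathbb R^{d_y}$ are compact and convex, and the *features* $a,b$ are nonlinear maps into $\mathbb R^J$. We say that the coupling has *rank* $J$. The dimensions $d_x,d_y$ are unrestricted.

Such products are a basic way to build saddle functions. If the $a_j$ are convex, the $b_j$ are concave, and all are nonnegative on the domains, then the coupling is convex–concave. For example, $a_j(x)$ may be the loss of a model on group $j$, and $b_j(y)$ the weight that an adversary puts on that group by allocating many resources with diminishing returns.

Lezane, Langer and Koolen [1] treat *affine coupling*, where $b(y)=y$, and obtain the rate $1/T^2$ without strong concavity. In their setting one player is low-dimensional and explicitly known, so it can respond exactly in every iteration. In (1), neither player can do so. We therefore ask whether acceleration needs a small player or only a small interaction, and how the best rate depends on $J$.

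Under Assumption 1.2 below, we give three answers. Write $K=\Xi/\epsilon$.

**1. Two-sided acceleration.** With one Jacobian of the features per iteration, the duality gap is at most $2\Xi/(T(T+1))$ (Theorem 2.2). The bound involves neither $J$ nor the mixed derivatives of $\Phi$.

**2. A rank-free leading cost.** Only about $\sqrt{JT}$ of the $T$ Jacobians are needed. Gap $\epsilon$ then costs $\mathcal O(\sqrt K)+\widetilde{\mathcal O}(J^3)$ vector–Jacobian products (Theorem 3.1). The leading term is the cost of minimizing a single smooth convex function.

**3. The price of the usual oracle.** With gradients of $\Phi$ and feature values, gap $\mathcal O(J\Xi/T^2)$ is attainable in $T\ge10J$ rounds (Theorem 3.2). For equal constants and large dimension, no deterministic method improves this by more than $\mathcal O(\log J)$ (Theorem 3.3). This rate runs from $1/T^2$ at constant rank to $1/T$ at rank of order $T$.

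A gradient of $\Phi$ is itself a vector–Jacobian product, with weights dictated by the opponent. Our results show that choosing these weights freely saves a factor of at least order $\sqrt{J/\log J}$ at high accuracy (Corollary 3.4).

### 1.1 Literature review

For general smooth convex–concave problems, the optimal first-order rate is $1/T$ [2, 3]. Podlipnova et al. [4] recently settled the strongly convex–concave case. Halving the distance to the solution takes $\Theta\big((\kappa_x+\kappa_y+\kappa_{xy}\sqrt{\kappa_x\kappa_y}+\kappa_{xy}^2)^{1/2}\big)$ gradients, where the $\kappa$'s are the block condition numbers.

Faster rates are known when one player is explicit or small. For affine coupling, $\mathcal O(\sqrt K)$ Jacobians suffice. This goes back to Nesterov's minimax method [5, §2.3]; see also [6, 7, 1]. For a concave block of dimension $J$ and a strongly convex block with condition number $\kappa$, Fomin and Gasnikov [8] use $\widetilde{\mathcal O}(J+\sqrt{J\kappa})$ gradients. None of these results covers two high-dimensional players that both enter the coupling nonlinearly.

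Payoffs of the form (1) are classical under the name *separable games* [9]. Convex–concave products can also be reduced to conic programs when all functions have explicit conic representations [10, 11]. We know of no earlier dimension-free accelerated rate for (1) with oracle access.

| Setting and oracle | Existing bound | This paper |
|---|---|---|
| Affine coupling, vector–Jacobian products | $\mathcal O(J\sqrt K)$ [1]; $\widetilde{\mathcal O}(J+\sqrt{JK})$ by regularizing [8] | $\mathcal O(\sqrt K)+\widetilde{\mathcal O}(J^3)$ |
| Rank $J$, Jacobians | $\mathcal O(1/\epsilon)$ [2] | $\mathcal O(\sqrt K)$ |
| Rank $J$, vector–Jacobian products | $\mathcal O(1/\epsilon)$ [2] | $\mathcal O(\sqrt K)+\widetilde{\mathcal O}(J^3)$ |
| Rank $J$, rounds of gradients of $\Phi$ | $\mathcal O(1/\epsilon)$ [2] | $\mathcal O(J+\sqrt{JK})$ |

*Table 1: Cost of reaching gap $\epsilon$. The bound of [2] needs joint smoothness. Ours need Assumption 1.2.*

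We borrow several techniques. The outer iteration is that of [1]. Section 3.1 combines an extragradient step [2], a relative-error test [12], and lazy updates in the spirit of [13, 14]. Section 3.2 uses a sliding inequality as in [15] and balances short accelerated runs as in [8]. The idea of a link between distant coordinates that stays invisible to gradients comes from [4]. The new ingredient in our lower bound is such a link of logarithmic rank.

### 1.2 Preliminaries

**Definition 1.1 (Smoothness).** For differentiable $\phi$, let $D_\phi(w,w')=\phi(w)-\phi(w')-\langle\nabla\phi(w'),w-w'\rangle$. A convex $\phi$ is *$L$-smooth* if $D_\phi(w,w')\le\frac L2\|w-w'\|^2$.

If this holds on the whole space, then [5, Theorem 2.1.5]
$$
\|\nabla\phi(w)-\nabla\phi(w')\|^2\le2L\,D_\phi(w,w').\tag{2}
$$

**Assumption 1.2 (Low-rank coupling).** The maps $f,g,a,b$ are continuously differentiable. The method knows $X$, $Y$, constants $L_x,L_y>0$, and compact convex sets $U,V\subset\mathbb R^J$ such that:

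- $a(X)\subset U$ and $b(Y)\subset V$;
- for every $v\in V$, the function $f+\langle v,a\rangle$ is convex and $L_x$-smooth on $\mathbb R^{d_x}$;
- for every $u\in U$, the function $g-\langle u,b\rangle$ is convex and $L_y$-smooth on $\mathbb R^{d_y}$.

In the example above, $U$ and $V$ can be boxes. More generally, if all $\Phi(\cdot,y)$ and $-\Phi(x,\cdot)$ with $(x,y)\in X\times Y$ are convex and smooth, then the convex hulls of $a(X)$ and $b(Y)$ qualify. The additional requirement is that suitable sets are *known*, as the dual domain is in [1].

Affine coupling on a bounded primal domain, with a continuous convex regularizer $R$, is a special case. Let $Y$ be a truncated epigraph of $R$, so that $b$ and $g$ are linear and $L_y$ is arbitrarily small.

Write $w=(x,y)$ and $W=X\times Y$. Fix a start $w_0\in W$, and let $D_x,D_y>0$ bound the distances from its two components to the points of $X$ and $Y$. Put
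$$
\Xi=L_xD_x^2+L_yD_y^2,\qquad M=2\operatorname{diam}(U)\operatorname{diam}(V),
$$
$$
\omega(w,w')=\Phi(x,y')-\Phi(x',y),\qquad \operatorname{Gap}(w)=\max_{w'\in W}\omega(w,w').
$$
For the upper bounds we rescale $x$ by $\sqrt{L_x}$ and $y$ by $\sqrt{L_y}$. Both smoothness constants become $1$, and $\|w-w_0\|^2\le\Xi$ on $W$.

**Definition 1.3 (Oracles).** A *weighted query* at $w$ with weights $(v,u)\in V\times U$ returns $f(x),a(x),g(y),b(y)$ and the vector–Jacobian products
$$
\nabla f(x)+\nabla a(x)v,\qquad \nabla g(y)-\nabla b(y)u .
$$
A *gradient query* uses the weights $(b(y),a(x))$, so its derivative information is exactly $\nabla\Phi(w)$. A *round* is a batch of queries chosen before any of them is answered.

Both kinds of query cost one forward and one backward pass. The Jacobians at a point, restricted to the affine hulls of $V$ and $U$, cost at most $J+1$ weighted queries.

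## 2 Acceleration with a Two-Sided Fixed Point

We let each player optimize against a free copy of the opponent's features. For $\lambda=(v,u)\in\Lambda:=V\times U$, define
$$
F(w)=(a(x),-b(y)),\qquad \ell(w,\lambda)=f(x)+g(y)+\langle\lambda,F(w)\rangle,\qquad S\lambda=(-u,v).
$$
The function $\ell$ is convex and $1$-smooth in $w$ and affine in $\lambda$. The map $S$ is skew-symmetric. Let $\lambda(w)=(b(y),a(x))$ and
$$
Q(w,\lambda;w',\lambda')=\ell(w,\lambda')-\ell(w',\lambda)+\langle S\lambda,\lambda'\rangle .
$$

**Lemma 2.1.** For all $w,w'\in W$ and $\lambda\in\Lambda$, we have $Q(w,\lambda;w',\lambda(w'))=\omega(w,w')$.

*Proof.* The terms containing $\lambda$ cancel, because $\langle S\lambda,\lambda(w')\rangle=\langle v,a(x')\rangle-\langle u,b(y')\rangle=\langle\lambda,F(w')\rangle$. What remains is $\Phi(x,y')-\Phi(x',y)$. ∎

Thus it suffices to make $Q$ small, and the copies never have to equal the true features.

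Let $A_t=t(t+1)/2$. Fix a nonempty compact convex set $\Lambda'\subset\Lambda$, a center $c\in W$ and $\rho\ge0$. Starting from $w_0=w_0^{ag}=c$, iterate
$$
\begin{aligned}
w_t^{md}&=(A_{t-1}w_{t-1}^{ag}+t\,w_{t-1})/A_t,\\
w_t&=\operatorname*{argmin}_{w\in W}\ t\,\ell_t(w,\lambda_t)+t\rho\|w-c\|^2+(1+\rho A_{t-1})\|w-w_{t-1}\|^2,\\
w_t^{ag}&=(A_{t-1}w_{t-1}^{ag}+t\,w_t)/A_t .
\end{aligned}\tag{3}
$$
Here $\ell_t(\cdot,\lambda)$ is the linearization of $\ell(\cdot,\lambda)$ at $w_t^{md}$. The weight $\lambda_t\in\Lambda'$ is chosen so that
$$
\ell_t(w_t,\lambda')+\langle S\lambda_t,\lambda'\rangle\le\ell_t(w_t,\lambda_t)\qquad\text{for all }\lambda'\in\Lambda'.\tag{4}
$$
Since $\langle S\lambda_t,\lambda_t\rangle=0$ and $w_t$ depends continuously on $\lambda_t$, condition (4) is a continuous variational inequality on $\Lambda'$. It has a solution by Brouwer's theorem. Finding one uses only the values and Jacobians at $w_t^{md}$.

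**Theorem 2.2 (Two-sided acceleration).** Under Assumption 1.2, let $\bar\lambda=A_T^{-1}\sum_tt\lambda_t$. For all $w'\in W$ and $\lambda'\in\Lambda'$,
$$
A_T\Big(Q(w_T^{ag},\bar\lambda;w',\lambda')+\rho\|w_T^{ag}-c\|^2\Big)\le(1+\rho A_T)\big(\|w'-c\|^2-\|w'-w_T\|^2\big).\tag{5}
$$
In particular, with $\Lambda'=\Lambda$, $\rho=0$ and $c$ the given start,
$$
\operatorname{Gap}(w_T^{ag})\le\frac{2\,\Xi}{T(T+1)} .
$$

The proof is in Appendix A. In high dimension the order is optimal even without coupling [16].

**Corollary 2.3.** Suppose also that $\Phi$ is strongly convex–concave, and let $\kappa=\max\{\kappa_x,\kappa_y\}$. Then $\lceil4\sqrt\kappa\rceil$ iterations halve the rescaled distance to the saddle point, independently of $\kappa_{xy}$ and $J$.

## 3 Main results

Iteration (3) uses a full Jacobian at every step. We first remove most of these Jacobians. We then determine the rate when only gradients of $\Phi$ are available.

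### 3.1 Lazy Jacobians and a self-concordant barrier

Let $B$ be a $\nu$-self-concordant barrier for $\Lambda$, with $\nu\ge1$. One with $\nu=\mathcal O(J)$ always exists [17]. All derivatives and linear forms in $\lambda$ are taken on the affine hull of $\Lambda$. Put
$$
G(w)=\nabla F(w),\qquad \Gamma=\nu\log(3+A_TM/\Xi),\qquad \eta=\Xi/\Gamma,\qquad \mu_0=\operatorname{argmin}B .
$$
At iteration $t$, the *step* defined by a stored matrix $\hat G$ is a solution $(h,\lambda)$ of
$$
\begin{aligned}
&\hat q=\nabla_w\ell(w_t^{md},\mu_{t-1})+\hat G(\lambda-\mu_{t-1}),\\
&h=\operatorname*{argmin}_{h:\ w_{t-1}+h\in W}\ t\langle\hat q,h\rangle+3\|h\|^2,\\
&\eta\big(\nabla B(\lambda)-\nabla B(\mu_{t-1})\big)=A_tF(w_t^{md})-A_{t-1}F(w_{t-1}^{ag})+t\hat G^\top h+tS\lambda .
\end{aligned}\tag{6}
$$
A solution exists by Brouwer's theorem, because $(\nabla B)^{-1}$ maps the whole dual space continuously into $\operatorname{relint}\Lambda$.

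**Algorithm 1.** Set $w_0^{ag}=w_0$. For $t=1,\dots,T$, form $w_t^{md}$ as in (3) and proceed as follows.

1. *Trial, if $t\ge2$.* Compute the step for the stored $\hat G$, and let $w^+=w_t^{md}+th/A_t$. Query $F(w^+)$ and $q=\nabla_w\ell(w_t^{md},\lambda)$. Define $\mu$ by
$$
\eta\big(\nabla B(\mu)-\nabla B(\lambda)\big)=\chi:=A_t\big(F(w^+)-F(w_t^{md})\big)-t\hat G^\top h .
$$
Accept the trial if
$$
\tfrac{t^2}{12}\|q-\hat q\|^2+\eta D_B(\lambda,\mu)\le\|h\|^2+\tfrac\eta2D_B(\lambda,\mu_{t-1}).\tag{7}
$$
2. *Refresh, if $t=1$ or the trial is rejected.* Store $\hat G=G(w_t^{md})$, compute the step for it, and put $q=\hat q$ and $\mu=\lambda$.
3. *Update.* Attach the index $t$ to the resulting $h,\lambda,\mu,q,\hat q$, and set
$$
w_t^{ag}=w_t^{md}+th_t/A_t,\qquad w_t=\operatorname*{argmin}_{w\in W}\ t\langle q_t,w\rangle+3\|w-w_{t-1}\|^2 .
$$

**Theorem 3.1 (Weighted queries).** Under Assumption 1.2, Algorithm 1 makes $\mathcal O(\sqrt{T\Gamma})$ refreshes and satisfies $\operatorname{Gap}(w_T^{ag})\le10\,\Xi/(T(T+1))$. Consequently, gap $\epsilon\le\Xi$ is reached with
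$$
\mathcal O\Big(\sqrt{\Xi/\epsilon}+J^2\nu\log(3+M/\epsilon)\Big)
$$
weighted queries.

The proof, in Appendix B, keeps the nonnegative terms that the usual analysis of acceleration discards. In the local norm of the barrier, these terms control the movement of the entire Jacobian.

### 3.2 The optimal rate with gradients of the payoff

Gradient queries reveal the derivatives only for weights in the affine hull of the features seen so far. The method must therefore discover the relevant weights while it optimizes.

**Theorem 3.2 (Upper bound).** Under Assumption 1.2, let $T\ge10J$. A deterministic method using at most $T$ rounds, each with at most $2J+2$ gradient queries, returns a point with
$$
\operatorname{Gap}\le800\,J\,\Xi/T^2 .
$$

**Theorem 3.3 (Lower bound).** There are absolute constants $c_0,J_0>0$ with the following property. Let $T\ge J\ge J_0$, $n\ge1$ and $L,D>0$. Let $X=Y$ be the ball of radius $D$ about the origin of $\mathbb R^d$, with $d\ge2(n+1)T+2$.

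For every deterministic method that uses $T$ rounds of at most $n$ gradient queries, there is an instance satisfying Assumption 1.2 with $L_x=L_y=L$ on which its output has
$$
\operatorname{Gap}\ge c_0\,\frac{J}{\log J}\cdot\frac{LD^2}{T^2}.
$$
The whole gradient $\nabla\Phi$ of this instance is $L$-Lipschitz, and $M=\mathcal O(T^2LD^2)$. Queries outside $W$ are allowed.

The proofs are in Appendices C and D. Theorems 3.1 and 3.3 together separate two oracles that have the same cost per call.

**Corollary 3.4 (Separation).** Let $J$ exceed a suitable absolute constant, and let $K=\Xi/\epsilon\ge J^7$. Consider the instances of Assumption 1.2, in all dimensions, with $L_x=L_y$, $D_x=D_y$ and $M\le K^3\epsilon$. Gap $\epsilon$ is attainable with $\mathcal O(\sqrt K)$ weighted queries. Every deterministic method restricted to gradient queries needs $\Omega(\sqrt{JK/\log J})$ of them in the worst case.

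## 4 Implementation

Between queries, the methods solve the monotone problems (4) or (6). Each has at most $2J$ unknowns once the primal variable is eliminated by a projection onto $W$. We assume exact solutions and claim no bound on arithmetic cost. For Theorem 2.2, an error $\delta$ in each condition (4) adds only $\delta$ to the gap. The method of Theorem 3.2 also tests membership in affine hulls exactly.

Theorems 3.2 and 3.3 match, up to $\log J$, in the number of rounds. This is the accounting of [1], where each iteration evaluates $J$ gradients. We do not determine the *total* number of gradient queries. In the setting of Corollary 3.4, our bounds place it between the orders $\sqrt{JK/\log J}$ and $J^{3/2}\sqrt K$.

## A Proof for the two-sided acceleration

*Proof of Theorem 2.2.* We have $w_t^{ag}-w_t^{md}=t(w_t-w_{t-1})/A_t$ and $t^2\le2A_t$. Smoothness and convexity therefore give
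$$
A_t\ell(w_t^{ag},\lambda')\le A_{t-1}\ell(w_{t-1}^{ag},\lambda')+t\ell_t(w_t,\lambda')+\|w_t-w_{t-1}\|^2 .
$$
The objective defining $w_t$ is $2(1+\rho A_t)$-strongly convex, and $\ell_t\le\ell$. Hence
$$
\begin{aligned}
&t\ell_t(w_t,\lambda_t)+t\rho\|w_t-c\|^2+\|w_t-w_{t-1}\|^2\\
&\quad\le t\ell(w',\lambda_t)+t\rho\|w'-c\|^2+(1+\rho A_{t-1})\|w'-w_{t-1}\|^2-(1+\rho A_t)\|w'-w_t\|^2 .
\end{aligned}
$$
Add these two inequalities to $t$ times (4), and sum over $t$. Since $\ell$ is affine in $\lambda$ and $\sum_tt\|w_t-c\|^2\ge A_T\|w_T^{ag}-c\|^2$, we obtain (5). The gap bound follows from Lemma 2.1. ∎

*Proof of Corollary 2.3.* Let $w^\star$ be the saddle point. Strong convexity–concavity and (5) give
$$
\frac{\|w_T^{ag}-w^\star\|^2}{2\kappa}\le\omega(w_T^{ag},w^\star)\le\frac{\|c-w^\star\|^2}{A_T}.
$$
For $T\ge4\sqrt\kappa$ we have $A_T\ge8\kappa$. ∎

## B Proof for the lazy Jacobians

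### B.1 Barrier estimates

Write $\|\delta\|_\lambda^2=\langle\nabla^2B(\lambda)\delta,\delta\rangle$, with dual norm $\|\cdot\|^*_\lambda$. We use the following standard facts [5, Chapter 5; 17, Chapter 2], in which $r=\|\lambda'-\lambda\|_\lambda$.

- **(B1)** If $r\le1$, then $\lambda'\in\Lambda$. If $r<1$, the local norms at $\lambda$ and $\lambda'$ agree within a factor $(1-r)^{-1}$.
- **(B2)** For interior points, $D_B(\lambda',\lambda)\ge r-\log(1+r)$ and $\langle\nabla B(\lambda')-\nabla B(\lambda),\lambda'-\lambda\rangle\ge r^2/(1+r)$.
- **(B3)** For $\lambda'\in\Lambda$ and $0<\vartheta\le1$, $B((1-\vartheta)\lambda'+\vartheta\mu_0)\le B(\mu_0)+\nu\log(1/\vartheta)$.

Suppose that $z=\|\nabla B(\mu)-\nabla B(\lambda)\|_\lambda^*\le\frac12$. Then (B2) gives $\|\mu-\lambda\|_\lambda\le2z$, and so
$$
D_B(\lambda,\mu)\le\langle\nabla B(\mu)-\nabla B(\lambda),\mu-\lambda\rangle\le2z^2.\tag{8}
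$$

Let $D_\lambda$ denote the Bregman divergence of $\ell(\cdot,\lambda)$.

**Lemma B.1.** For $\lambda\in\operatorname{relint}\Lambda$ and all $w,w',\delta$,
$$
\|(G(w)-G(w'))\delta\|\le\sqrt{2D_\lambda(w,w')}\,\|\delta\|_\lambda\le\|w-w'\|\,\|\delta\|_\lambda,
$$
$$
|\langle\delta,F(w)-F(w')-G(w')^\top(w-w')\rangle|\le\tfrac14\|w-w'\|^2\|\delta\|_\lambda .
$$

*Proof.* Normalize $\|\delta\|_\lambda=1$. By (B1), both functions $\ell(\cdot,\lambda\pm\delta)$ are convex and $1$-smooth. Their divergences $D_\pm$ at $(w,w')$ sum to $2D_\lambda$, and half their difference as functions is $\langle\delta,F\rangle$.

By (2), the first left-hand side is at most $\frac12(\sqrt{2D_+}+\sqrt{2D_-})\le\sqrt{2D_\lambda}$. The second equals $\frac12|D_+-D_-|$, and $0\le D_\pm\le\frac12\|w-w'\|^2$. ∎

### B.2 Convergence

Define
$$
\sigma_t=\|h_t\|^2+\tfrac\eta2D_B(\lambda_t,\mu_{t-1})+A_{t-1}D_{\lambda_t}(w_{t-1}^{ag},w_t^{md}).
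$$

**Lemma B.2.** Let $\bar\lambda=A_T^{-1}\sum_tt\lambda_t$. For all $w'\in W$ and $\lambda'\in\Lambda$,
$$
A_TQ(w_T^{ag},\bar\lambda;w',\lambda')+\sum_{t=1}^T\sigma_t\le5\,\Xi .
$$

*Proof.* At every iteration $q_t=\nabla_w\ell(w_t^{md},\lambda_t)$. Inequality (7) also holds at every iteration, since its left side is zero after a refresh.

For an accepted trial, define the affine function
$$
m_t(\lambda')=A_t\ell(w_t^{ag},\lambda')-A_{t-1}\ell(w_{t-1}^{ag},\lambda')+t\langle S\lambda_t,\lambda'\rangle .
$$
For a refresh, replace its first term by the upper bound $A_t\ell_t(w_t^{ag},\lambda')+\|h_t\|^2$. In both cases, (6) and the definition of $\mu_t$ give $\nabla m_t=\eta(\nabla B(\mu_t)-\nabla B(\mu_{t-1}))$. Thus, for interior $\lambda'$,
$$
m_t(\lambda')-m_t(\lambda_t)=\eta\big[D_B(\lambda',\mu_{t-1})-D_B(\lambda',\mu_t)-D_B(\lambda_t,\mu_{t-1})+D_B(\lambda_t,\mu_t)\big].
$$
Smoothness, convexity and the identity $A_{t-1}(w_t^{md}-w_{t-1}^{ag})=t(w_{t-1}-w_t^{md})$ give
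$$
m_t(\lambda_t)\le t\ell(w',\lambda_t)+t\langle q_t,w_{t-1}+h_t-w'\rangle+\|h_t\|^2-A_{t-1}D_{\lambda_t}(w_{t-1}^{ag},w_t^{md}).
$$
Next, test the optimality of $w_t$ at $w'$, and that of $h_t$ at $w_t-w_{t-1}$. With Young's inequality, this yields
$$
t\langle q_t,w_{t-1}+h_t-w'\rangle\le3\big(\|w'-w_{t-1}\|^2-\|w'-w_t\|^2-\|h_t\|^2\big)+\tfrac{t^2}{12}\|q_t-\hat q_t\|^2 .
$$
Add the last three displays, apply (7), and sum over $t$:
$$
A_TQ(w_T^{ag},\bar\lambda;w',\lambda')+\sum_t\sigma_t\le3\,\Xi+\eta\big(B(\lambda')-B(\mu_0)\big).
$$
For arbitrary $\lambda'\in\Lambda$, apply this to $(1-\vartheta)\lambda'+\vartheta\mu_0$ with $\vartheta=\Xi/(\Xi+A_TM)$. By (B3), the barrier term is at most $\Xi$.

The gradient of $Q(w,\lambda;w',\cdot)$ is $(a(x)-u,\,v-b(y))$, so this function varies by at most $M$ on $\Lambda$. The substitution therefore costs at most $A_T\vartheta M\le\Xi$. ∎

Lemma 2.1 now gives the gap bound of Theorem 3.1. Choosing $(w',\lambda')=(w_T^{ag},\bar\lambda)$ makes $Q$ vanish, so
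$$
\sum_t\sigma_t/\eta\le5\Gamma.\tag{9}
$$

### B.3 Number of refreshes

**Lemma B.3.** There is an absolute constant $c>0$ such that any two consecutive refreshes $s<t$ satisfy
$$
t\ge2s\qquad\text{or}\qquad\sum_{k=s}^t\sqrt{\sigma_k/\eta}>c .
$$

*Proof.* Suppose that both conditions fail. We show that, for small enough $c$, the trial at time $t$ would have been accepted. All implied constants are absolute.

*Local norms.* For $s\le k\le t$, we have $D_B(\lambda_k,\mu_{k-1})\le2\sigma_k/\eta$. By (7), also $D_B(\lambda_k,\mu_k)\le\sigma_k/\eta$. By (B2), the corresponding local distances are $\mathcal O(\sqrt{\sigma_k/\eta})$, and they sum to $\mathcal O(c)$. By (B1), the local norms at all these points agree within a factor $2$. Write $|\cdot|$ for the norm at $\mu_{t-1}$.

*Jacobian error.* Let $\hat G=G(w_s^{md})$ and $E=G(w_t^{md})-\hat G$. For $s<k\le t$,
$$
\|w_{k-1}^{ag}-w_{k-1}^{md}\|\le\tfrac2k\sqrt{\sigma_{k-1}},\qquad D_{\lambda_k}(w_{k-1}^{ag},w_k^{md})\le\sigma_k/A_{k-1}.
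$$
Apply Lemma B.1 along this path and use $k-1>t/2$. For every $\delta$ we get
$$
t\|E\delta\|=\mathcal O(c\sqrt\eta)\,|\delta|.\tag{10}
$$

*Size of the trial.* Let $(h,\lambda)$ be the trial step, and $(h_t,\lambda_t)$ the step after the refresh. Add the two optimality conditions for $h$ and $h_t$ in (6). Then add the difference of the two barrier equations, paired with $\lambda-\lambda_t$. The terms in $\hat G$ cancel and the term in $S$ vanishes, leaving
$$
\begin{aligned}
&6\|h-h_t\|^2+\eta\langle\nabla B(\lambda)-\nabla B(\lambda_t),\lambda-\lambda_t\rangle\\
&\qquad\le t\langle E(\lambda_t-\mu_{t-1}),h-h_t\rangle-t\langle E(\lambda-\lambda_t),h_t\rangle .
\end{aligned}
$$
Put $p=\|h-h_t\|/\sqrt\eta$ and $r=\|\lambda-\lambda_t\|_{\lambda_t}$. We know that $\|h_t\|\le c\sqrt\eta$ and $|\lambda_t-\mu_{t-1}|=\mathcal O(c)$. By (B2) and (10),
$$
6p^2+\frac{r^2}{1+r}\le\mathcal O(c^2)(p+r).
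$$
For small $c$ this forces $p+r=\mathcal O(c^2)$. Hence $\|h\|=\mathcal O(c\sqrt\eta)$ and $|\lambda-\mu_{t-1}|=\mathcal O(c)$.

*The test.* In the trial, $q-\hat q=E(\lambda-\mu_{t-1})$. By (10) and (B2),
$$
t^2\|q-\hat q\|^2=\mathcal O(c^2)\,\eta D_B(\lambda,\mu_{t-1}).
$$
By (10) and the second part of Lemma B.1,
$$
\|\chi\|_\lambda^*=\mathcal O(c\sqrt\eta\,\|h\|+\|h\|^2)=\mathcal O(c\sqrt\eta\,\|h\|),
$$
which is at most $\eta/2$. So (8) gives $\eta D_B(\lambda,\mu)=\mathcal O(c^2)\|h\|^2$. For small $c$, the trial passes (7), a contradiction. ∎

At most $\log_2T$ pairs of consecutive refreshes have $t\ge2s$. Each index lies in at most two of the intervals $[s,t]$. By Cauchy–Schwarz and (9), the number of refreshes is at most
$$
1+\log_2T+\tfrac2c\sqrt{5T\Gamma}.
$$
Apart from refreshes, each iteration makes $\mathcal O(1)$ queries. The total is $\mathcal O(T+J\sqrt{T\Gamma})=\mathcal O(T+J^2\Gamma)$. Taking $T=\lceil\sqrt{10\,\Xi/\epsilon}\rceil$ completes the proof of Theorem 3.1. ∎

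## C Upper bound for gradient queries

We prove Theorem 3.2. Store points $x_i\in X$ with affinely independent features $a(x_i)$, and points $y_j\in Y$ with affinely independent features $b(y_j)$. Begin with the two components of the start. Let
$$
\Lambda'=\big(V\cap\operatorname{aff}\{b(y_j)\}\big)\times\big(U\cap\operatorname{aff}\{a(x_i)\}\big).
$$
If $v=\sum_j\alpha_jb(y_j)$ with $\sum_j\alpha_j=1$, then
$$
\nabla f(x)+\nabla a(x)v=\sum_j\alpha_j\nabla_x\Phi(x,y_j),
$$
and similarly for $u$. One round of at most $2J+2$ gradient queries therefore implements an iteration of (3)–(4) on $\Lambda'$.

Let $k=\lfloor T/(10J)\rfloor$, and initialize the center $c$ at the start. Run $3J$ epochs, each with three parts.

1. Run $k$ iterations from $c$ on $\Lambda'$ with $\rho=0$, and call the aggregate $\hat w$. By (5) and Lemma 2.1,
$$
A_k\,\omega(\hat w,w')\le\|w'-c\|^2\qquad\text{whenever }\lambda(w')\in\Lambda'.\tag{11}
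$$
2. Run $k$ iterations from $c$ on the singleton $\{\lambda(\hat w)\}$ with $\rho=1/A_k$. Each needs two gradient queries. Call the aggregate $p$ and the last iterate $c^+$. Since $\ell(\cdot,\lambda(\hat w))+\omega(\hat w,\cdot)$ is constant, (5) gives, for all $w'\in W$,
$$
A_k\big(\omega(\hat w,w')-\omega(\hat w,p)\big)+\|p-c\|^2\le2\big(\|w'-c\|^2-\|w'-c^+\|^2\big).\tag{12}
$$
3. Query $p$. If $\lambda(p)\in\Lambda'$, call the epoch *successful* and replace $c$ by $c^+$. Otherwise keep $c$, and store a component of $p$ whose features enlarge an affine hull.

In a successful epoch, (11) applies at $p$. Adding it to (12) gives
$$
A_k\,\omega(\hat w,w')\le2\big(\|w'-c\|^2-\|w'-c^+\|^2\big)\qquad\text{for every }w'\in W.
$$
This includes points whose features have not been seen.

Each unsuccessful epoch increases the dimension of one of the two affine hulls, so at most $2J$ epochs fail and at least $J$ succeed. The last display telescopes over the successful epochs. Since $\omega(\cdot,w')$ is convex, the average of their points $\hat w$ has gap at most $2\Xi/(JA_k)$.

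The number of rounds is $1+3J(2k+1)\le10Jk\le T$. Finally, $A_k\ge(k+1)^2/4\ge T^2/(400J^2)$, which gives the stated bound. ∎

## D Lower bound for gradient queries

### D.1 A link of logarithmic rank

**Lemma D.1.** For every integer $r\ge1$ and every $\theta\in\{\frac12,\frac14,\dots\}$, there is a $C^1$ function $H(\xi,\zeta)=-H(\zeta,\xi)$ of vectors indexed by $0,\dots,r$ with the following properties. All constants are absolute.

- **(a)** $H$ is convex in $\xi$, and $\nabla H$ is $\mathcal O(r)$-Lipschitz.
- **(b)** $\nabla H(0,0)=0$. If $0\le k<r$ and $\xi_j=\zeta_j=0$ for all $j>k$, then the derivatives in $\xi_j$ and $\zeta_j$ vanish for all $j>k+1$.
- **(c)** $H(\xi,\mathbf 1)\ge\xi_0-\xi_r-c_3\theta$, where $c_3\ge1$.
- **(d)** Up to a function of $\xi$ plus a function of $\zeta$, $H$ is a sum of $12(1+\log_2\frac1\theta)$ products $\alpha(\xi)\alpha'(\zeta)$. Each factor is $C^1$ and of size $\mathcal O(1+\|\cdot\|^2)$.

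*Construction.* Put
$$
p=\xi_0,\qquad\Delta=\xi_0-\xi_r,\qquad e=\Big(\theta^2+\operatorname{dist}(p,[0,1])^2+r\sum_{j=1}^r(\xi_{j-1}-\xi_j)^2\Big)^{1/2}.
$$
Define $p',\Delta',e'$ from $\zeta$ in the same way, and let $s=\max\{e,e'\}$. Then
$$
e\ge\theta,\qquad|\Delta|\le e,\qquad-e\le p\le1+e.\tag{13}
$$
Fix a smooth nonincreasing $\beta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For the scales $\tau\in\{\theta,2\theta,\dots,1\}$, let
$$
W_\tau=\beta(e/\tau)\beta(e'/\tau)-\beta(2e/\tau)\beta(2e'/\tau)\quad(\tau\le\tfrac12),\qquad W_1=1-\beta(2e)\beta(2e').
$$
These weights are nonnegative, and they sum to $1$ because $e\ge\theta$. We have $W_\tau=0$ when $s\le\tau/2$. For $\tau\le\frac12$, also $W_\tau=0$ when $s\ge2\tau$.

Define a gate $\gamma$ and a convexifying term $P$ by
$$
\gamma=\sum_{\tau\le1/2}W_\tau\Big(1-\beta\big(\tfrac p{2\tau}\big)\beta\big(\tfrac{p'}{2\tau}\big)\Big),\qquad P=\sum_\tau W_\tau\big[(17\tau-p)_+^2-(17\tau-p')_+^2\big].
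$$
With constants $C_1,C_2$ chosen below, set
$$
H=I+C_1\big(P+34\theta(p-p')\big)+C_2(e^2-e'^2),\qquad I=(p'\Delta-p\Delta')\gamma .
$$
This function is antisymmetric. On expansion, each scale contributes at most eight products to $I$ and four to $P$. This proves (d).

*Proof of (a).* Move $\xi$ along a line with $\zeta$ fixed, and denote derivatives along it by dots. The restriction of $H$ is $C^1$ and piecewise $C^2$. Put
$$
\psi^2=r\sum_j(\dot\xi_{j-1}-\dot\xi_j)^2+\dot p^2\,\mathbb 1\{p\notin[0,1]\}.
$$
The second derivative of $e^2$ is $2\psi^2$. Moreover $|\dot e|\le\psi$, $|\dot\Delta|\le\psi$ and $0\le\ddot e\le\psi^2/e$.

As a function of $e\in\mathbb R$, the weight $W_\tau$ is nonnegative and has second derivative $\mathcal O(\tau^{-2})$. Any nonnegative $C^2$ function $\phi$ on $\mathbb R$ satisfies $\phi'^2\le2\phi\sup|\phi''|$. The derivatives of $W_\tau$ in $e$ vanish unless $\tau/2\le e\le s\le2\tau$. Therefore
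$$
|\dot W_\tau|=\mathcal O(\sqrt{W_\tau}\,\psi/\tau),\qquad|\ddot W_\tau|=\mathcal O(\psi^2/\tau^2),\tag{14}
$$
and at most three scales have nonzero derivatives.

Call a point *critical* if $s\le1$ and $\max\{p,p'\}\le8s$. If $s>1$, then $\gamma=0$ nearby. If $\max\{p,p'\}>8s$, then (13) gives $s<1/7$, and $\gamma=1$ nearby. So $\ddot I=0$ at noncritical points.

At a critical point, $p,p',\Delta,\Delta'$ are all $\mathcal O(s)$, and the contributing scales lie in $[s/2,2s]$. By (14),
$$
|\dot\gamma|=\mathcal O\big((|\dot p|+\psi)/s\big),\qquad|\ddot\gamma|=\mathcal O\big((\dot p^2+\psi^2)/s^2\big).
$$
Hence $|\ddot I|\le c_1(\dot p^2+\psi^2)$ there, for an absolute constant $c_1$.

Next,
$$
\ddot P=\sum_\tau\Big\{\ddot W_\tau\big[(17\tau-p)_+^2-(17\tau-p')_+^2\big]-4\dot W_\tau(17\tau-p)_+\dot p+2W_\tau\mathbb 1\{p<17\tau\}\dot p^2\Big\}.
$$
Whenever a derivative of $W_\tau$ is nonzero, $p,p'\ge-2\tau$, so both positive parts are at most $19\tau$. By (14) and Young's inequality,
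$$
\ddot P\ge\dot p^2\sum_\tau W_\tau\mathbb 1\{p<17\tau\}-c_2\psi^2,\qquad|\ddot P|=\mathcal O(\dot p^2+\psi^2).
$$
At a critical point, every scale with $W_\tau>0$ has $p\le8s\le16\tau$, so the last sum equals $1$. Choosing $C_1=c_1$ and $2C_2\ge c_1+C_1c_2$ gives $\ddot H\ge0$ wherever it is defined. This proves convexity.

The same absolute estimates hold along lines that move both arguments, with the primed quantities added. The only new term occurs where $\gamma=1$. There $I$ is bilinear and $|\ddot I|\le2(|\dot p'|\psi+|\dot p|\psi')$. Since $\dot p^2+\psi^2\le6r\|\dot\xi\|^2$, the gradient of $H$ is $\mathcal O(r)$-Lipschitz.

*Proof of (b).* At the origin, $\nabla I=\nabla e=\nabla e'=0$ and $W_\theta=1$. The gradient of $P$ is then cancelled by that of $34\theta(p-p')$.

Now suppose that $\xi_r=\zeta_r=0$. Then $\Delta=p$ and $\Delta'=p'$, so $p'\Delta-p\Delta'=0$. Also $p,p'\le s\le2\tau$ for each $\tau\le\frac12$ with $W_\tau>0$, so $\gamma=0$. Both factors of $I$ vanish, and hence $\nabla I=0$.

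The remaining terms depend only on $p,p',e,e'$. Since $e$ and $e'$ involve only neighboring differences, their derivatives vanish at indices $j>k+1$.

*Proof of (c).* For $\zeta=\mathbf 1$ we have $p'=1$, $\Delta'=0$, $e'=\theta$ and $s=e$. If $e<\frac18$, then $\gamma=1$. Otherwise $|\Delta|\le8e^2$. In both cases $I\ge\Delta-8e^2$.

Every scale with $W_\tau>0$ has $\tau\le2e$, so $P\ge-(34e)^2$. By (13), $\theta(p-1)\ge-\theta-e^2$. If we also require $C_2\ge8+C_1(34^2+34)$, then
$$
H(\xi,\mathbf 1)\ge\Delta-(34C_1+C_2)\theta .\qquad∎
$$

### D.2 The chain

For $m\ge1$, let $\theta$ be the largest power of two that is at most $1/(2c_3m)$. Let $N=mr$. For $x,y\in\mathbb R^N$, with constants $x_0=y_0=1$, define
$$
\Phi_0(x,y)=\sum_{i=0}^{m-1}H\big((x_{ir},\dots,x_{ir+r}),(y_{ir},\dots,y_{ir+r})\big).
$$
Lemma D.1 has three consequences.

First, each coordinate lies in at most two blocks. So $\Phi_0$ is convex–concave with an $L_0$-Lipschitz gradient, where $L_0=c_4r$ for an absolute constant $c_4\ge1$. Its coupling has rank $\mathcal O(m\log(2m))$.

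Second, if $x$ and $y$ vanish after coordinate $k$, then both partial gradients vanish after coordinate $k+1$. Indeed, blocks lying beyond $k$ have zero gradient, blocks ending by $k$ do not involve later coordinates, and (b) covers the remaining block.

Third, (c) telescopes. By antisymmetry, whenever $x_N=y_N=0$,
$$
\Phi_0(x,\mathbf 1)-\Phi_0(\mathbf 1,y)\ge2-2c_3m\theta\ge1.\tag{15}
$$

### D.3 Overall complexity

*Proof of Theorem 3.3.* For $J\ge J_0$, choose $m$ of order $J/\log J$ with $1\le m\le J$, so that the rank is at most $J$. Pad the features with zeros. Take $r=\lceil(T+1)/m\rceil$, so that $T<N\le2T$. For a matrix $O\in\mathbb R^{d\times N}$ with orthonormal columns $o_1,\dots,o_N$, let
$$
\Phi(x,y)=\frac{LD^2}{L_0N}\,\Phi_0\Big(\frac{\sqrt N}DO^\top x,\frac{\sqrt N}DO^\top y\Big).
$$
Its gradient is $L$-Lipschitz. Assumption 1.2 holds with $U=\operatorname{conv}a(X)$ and $V=\operatorname{conv}b(Y)$, and these sets do not depend on $O$. By (d), each feature of $\Phi_0$ is $\mathcal O(N)$ on the relevant ball. Hence $M=\mathcal O(JN^2)\,LD^2/(L_0N)=\mathcal O(T^2LD^2)$.

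We choose $O$ by a resisting oracle [16]. After the method announces the queries of round $t$, pick a unit vector $o_t$ orthogonal to the earlier columns and to both components of every query so far. The points queried in round $t$ then have zero coordinates along $o_t,o_{t+1},\dots$. By Section D.2, all answers in that round, including the feature values, are determined by $o_1,\dots,o_t$.

After round $T$, choose the remaining columns orthogonal to all queries and to both components of the output. The assumed dimension suffices for these choices.

Both components of the output are orthogonal to $o_N$, and $DO\mathbf 1/\sqrt N$ belongs to $X=Y$. By (15), the gap is at least
$$
\frac{LD^2}{L_0N}=\frac{mLD^2}{c_4N^2}\ge\frac{mLD^2}{4c_4T^2}.\qquad∎
$$

*Proof of Corollary 3.4.* With $\nu=\mathcal O(J)$, Theorem 3.1 gives $\mathcal O(\sqrt K+J^3\log K)$ weighted queries. This is $\mathcal O(\sqrt K)$ because $J^3\le K^{3/7}$.

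For the lower bound, apply Theorem 3.3 with $n=1$ and $T=\lfloor c\sqrt{JK/\log J}\rfloor$, where $c$ is a small enough absolute constant that the gap exceeds $\epsilon$. For large $J$ we have $T\ge J$, and the instance has $M/\epsilon=\mathcal O(T^2K)\le K^3$. ∎
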